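# Markov Entanglement, Memory, and Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value decomposition approximates the Q-function of an $N$-agent system by a sum of locally learned functions. Chen and Peng (2025) bound its error by the system's Markov entanglement. For index policies they obtain an $O(\sqrt N)$ error when the population settles at a non-degenerate equilibrium. Their agents see only the current local state and action. We ask how much entanglement an agent can remove by remembering its own past.

For exchangeable systems with a mean-field limit, the answer is governed by the Kolmogorov–Sinai entropy $h$ of the population dynamics. The entanglement that memory leaves in a large coalition, measured in relative entropy, equals $h$. If $h=0$, local learning with memory has error $o(N)$, with no attractor or non-degeneracy assumption. If $h>0$, its error is $\Theta(N)$ for every fixed memory length, for generic rewards and discount factors.

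Both cases occur for index policies. In a three-state restless bandit, $O(\log N)$ steps of memory reduce the error from $\Theta(N)$ to $O(\sqrt N)$. In a six-state restless bandit, the stationary population is chaotic, and the error remains $\Theta(N)$ even when every agent remembers its entire past.

## 1. Introduction

Policy evaluation with many agents is usually made tractable by letting each agent fit its own value function and adding the results:
$$Q(x^1,\ldots,x^N)\approx\sum_{i=1}^N Q_i(x^i),$$
where $x^i$ is the state-action pair of agent $i$. Chen and Peng (2025) identify the obstruction to this approximation, which they call *Markov entanglement*. Roughly, an agent is entangled if the rest of the system helps to predict its next step. They prove that index policies for restless multi-armed bandits (RMABs) have entanglement $O(1/\sqrt N)$ per agent. The proof assumes non-degeneracy and a uniform global attractor property (UGAP), which forces the population to converge to one point.

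Populations need not converge. Index policies can drive them into limit cycles (Weber and Weiss 1990, Gast et al. 2023). An agent's chance of being served then depends on the phase of the cycle, which its current state need not reveal. Its own history may reveal the phase, however, and value decomposition is often implemented with recurrent networks that read this history (Sunehag et al. 2018).

Some entanglement should therefore disappear once agents have memory, without any communication or change of policy. *Which part of Markov entanglement survives local memory?*

### 1.1 This Paper

We let each agent use its last $L+1$ state-action pairs as its local state. We study exchangeable systems whose empirical distribution follows a continuous map $\phi$ as $N\to\infty$. This class contains every index policy. Let $h$ be the Kolmogorov–Sinai entropy of $\phi$ under the limiting stationary distribution, and call the population *chaotic* if $h>0$.

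**The Entanglement That Survives Memory.** We measure the entanglement of a coalition of $k$ agents by a relative entropy $D^L_{N,k}$. Theorem 1 identifies its limit.

> **Residual Entanglement**
> $$\lim_{k\to\infty}\ \lim_{L\to\infty}\ \lim_{N\to\infty}D^L_{N,k}=h.$$
> For a single agent, the residual entanglement is zero if and only if $h=0$.

**A Sufficient and Necessary Condition.** Entanglement gives only an upper bound on the decomposition error, since the errors of different agents may cancel. Theorem 2 shows that under chaos they generically do not:
$$h=0\iff\text{local learning with memory has vanishing per-agent error for all rewards and discounts.}$$

**Applications to Index Policies.** The results separate three regimes.

| Long-run population | Error without memory | Error with memory |
|---|---|---|
| One equilibrium | $o(N)$ | $o(N)$ |
| Not one equilibrium, $h=0$ | $\Theta(N)$ | $o(N)$; $O(\sqrt N)$ if concentrated near limit cycles |
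| $h>0$ | $\Theta(N)$ | $\Theta(N)$ |

The lower bounds hold for generic rewards and discounts. In the middle row, the $\Theta(N)$ and $O(\sqrt N)$ entries assume positive transition probabilities. The theorem of Chen and Peng lies within the first row. We give explicit RMABs in the other two.

### 1.2 Other Related Work

Our definitions and our upper bound in terms of entanglement come from Chen and Peng (2025). Finite-window learning has been analyzed for a single partially observed agent under filter stability (Kara and Yüksel 2023). Our benchmark is instead the fully informed global Q-function.

Hong et al. (2023) avoid UGAP by designing new policies, whereas we evaluate a given one. Gast et al. (2023) exhibit limit cycles numerically and remark that the dynamics can be chaotic. We know of no earlier proof that the stationary distributions of an index policy can converge to a measure of positive entropy.

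Several of our tools are classical. The mean-field limit follows standard arguments (Sznitman 1991, Benaïm and Le Boudec 2008). Our relative entropy is a transfer entropy in the sense of Schreiber (2000). The link between zero entropy and recovery of a signal from noise goes back to Furstenberg (1967), and Lalley and Nobel (2006) study obstructions to denoising chaotic orbits. Bounding the entropy of a zero-noise limit through the noisy system is an idea used by Cowieson and Young (2005). Recently, Matsumoto and Sasa (2026) recovered the Kolmogorov–Sinai entropy of chemical rate equations from two-time mutual information of the whole system. Our quantities concern a few tagged agents and the sum of their learned values.

### 1.3 Notations

We write $w_{a:b}=(w_a,\ldots,w_b)$, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$, viewed as row vectors. Shannon entropy is $H$. A finite-valued stationary process $w$ has entropy rate
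$$\bar H(w)=H(w_1\mid w_{\le0})=\lim_n\tfrac1nH(w_{1:n})=\inf_n\tfrac1nH(w_{1:n}).$$
A subscript $N$ refers to the $N$-agent system. Constants $c,C>0$ do not depend on $N$.

## 2. Model

Let $\mathcal X=\mathcal S\times\mathcal A$ be the finite set of local state-action pairs. A policy induces a Markov chain $\mathbf x_t=(x^1_t,\ldots,x^N_t)$ with transition matrix $\mathbf P_N$ and stationary distribution $\mu_N$. We run it in stationarity for $t\in\mathbb Z$ and abbreviate $x_t=x^1_t$. For a local reward $r$ with $|r|\le r_{\max}$ and a discount $\gamma\in(0,1)$, the global Q-value is
$$Q_N(\mathbf x_0)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\sum_{i}r(x^i_t)\,\Big|\,\mathbf x_0\Big].$$
Define the *configuration* and the *flow* by
$$m_t=\frac1N\sum_i\delta_{x^i_t},\qquad F_t=\frac1N\sum_i\delta_{(x^i_t,x^i_{t+1})}.$$

**Assumption 1 (Mean-field MDP).** Both $\mathbf P_N$ and $\mu_N$ are invariant under relabeling the agents. There is a continuous map $F:\Delta(\mathcal X)\to\Delta(\mathcal X^2)$, where $F(m)$ has first marginal $m$, such that
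$$\max_{\mathbf x}\ \mathbb E\big[\|F_0-F(m_0)\|_1\mid\mathbf x_0=\mathbf x\big]\to0 .$$

For a unichain, the invariance of $\mu_N$ follows from that of $\mathbf P_N$. Let $\phi(m)$ be the second marginal of $F(m)$, and put $K_m(x,x')=F(m)(x,x')/m(x)$.

By compactness, we pass to a subsequence along which the law of $m_0$ converges to some $\nu$. All limits in $N$ are taken along it, and the results hold for every such subsequence. In our two main examples the full sequence converges.

### 2.1 Local Q-value Functions with Memory

For $0\le L\le\infty$, agent $i$ observes the window $y^i_t=x^i_{t-L:t}$. Tabular temporal difference (TD) learning treats these windows as a Markov chain. Its kernel $\bar P_L$ is the stationary conditional law of $y^i_1$ given $y^i_0$, and its fixed point is
$$Q^L=(I-\gamma\bar P_L)^{-1}r,$$
where $r$ is evaluated at the newest entry of the window.

The case $L=0$ is the local Q-value of Chen and Peng. At the other extreme, $Q^\infty=\mathbb E[\sum_t\gamma^tr(x_t)\mid x_{\le0}]$ is the best mean-square prediction of an agent's return from its own history. The decomposition error is
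$$\mathrm{Err}^L_N=\mathbb E\Big|Q_N(\mathbf x_0)-\sum_iQ^L(y^i_0)\Big|\le\frac{2Nr_{\max}}{1-\gamma}.$$

**Definition 1 (Markov Entanglement with Memory).** Let $p_k(\cdot\mid\mathbf x_0)$ be the conditional law of $x_1^{1:k}$. Minimizing over kernels $R$, define
$$E^L_N=\inf_R\mathbb E\,D_{\rm TV}\big(p_1(\cdot\mid\mathbf x_0),R(\cdot\mid y^1_0)\big),\qquad D^L_{N,k}=\inf_R\mathbb E\,D_{\rm KL}\big(p_k(\cdot\mid\mathbf x_0)\,\|\,R(\cdot\mid y_0^{1:k})\big).$$

Both quantities are nonincreasing in $L$. We omit $k$ when $k=1$. The second infimum is attained by the conditional law, so
$$D^L_{N,k}=H_N(x_1^{1:k}\mid y_0^{1:k})-H_N(x_1^{1:k}\mid\mathbf x_0).\tag{1}$$

The quantity $E^L_N$ is the expression that Chen and Peng use to bound and estimate their $\mu$-weighted agent-wise measure, applied to the chain of windows. Testing on indicators of the newest entry shows that the two agree within a factor $|\mathcal X|$.

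**Lemma 1.** For all $N$ and $L\le\infty$:

(a) $2(E^L_N)^2\le D^L_N\le\omega(2E^L_N)$, where $\omega$ is a concave modulus of continuity of $H$ on $\Delta(\mathcal X)$ in total variation.

(b) $\mathrm{Err}^L_N\le4\gamma Nr_{\max}E^L_N/(1-\gamma)^2$.

(c) $\mathbb E|Q^L-Q^\infty|\le C_\gamma r_{\max}\sqrt{D^L_N-D^\infty_N}$, where $C_\gamma=\sum_t\gamma^t\sqrt{2t}$.

Part (b) is the bound of Chen and Peng. The proof is in Appendix A.

### 2.2 The Limit System

The measure $\nu$ is $\phi$-invariant, because $m_1-\phi(m_0)\to0$ in probability. Let $\mathbf m=(m_t)_{t\in\mathbb Z}$ be the stationary process with $m_0\sim\nu$ and $m_{t+1}=\phi(m_t)$. Given $\mathbf m$, let $x^1,x^2,\ldots$ be independent Markov chains with $(x^i_t,x^i_{t+1})\sim F(m_t)$. We call this the *limit system*.

Define $\bar P_L$ and $Q^L$ in this system as before, and set
$$H_*=H(x_1\mid x_0,m_0)=\int\big[H(F(m))-H(m)\big]\,d\nu,\qquad D^L_k=H(x_1^{1:k}\mid y_0^{1:k})-kH_*.$$
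The limiting per-agent error will be
$$e^L=\mathbb E\Big|\sum_{t\ge0}\gamma^tc^L_t\Big|,\qquad c^L_t=\langle r,m_t\rangle-\mathbb E\big[(\bar P_L^{\,t}r)(y^1_0)\mid\mathbf m\big].\tag{2}$$

**Lemma 2.** Fix $k$ and a finite $L$. As $N\to\infty$:

(a) The process $(m_t,x^{1:k}_t)$ converges to the limit system in finite-dimensional distributions.

(b) $H_N(x^{1:k}_1\mid\mathbf x_0)\to kH_*$, and hence $D^L_{N,k}\to D^L_k$.

(c) $\mathrm{Err}^L_N/N\to e^L$.

The proof is in Appendix B. By martingale convergence,
$$D^L_k\downarrow D^\infty_k=\bar H(x^{1:k})-kH_*\quad\text{as }L\to\infty.\tag{3}$$
The proof of Lemma 1(c) also applies to the limit system, so $e^L\to e^\infty$.

## 3. Residual Markov Entanglement

For a finite Borel partition $\xi$ of $\Delta(\mathcal X)$, let $z_t=\xi(m_t)$ be the cell containing $m_t$. The Kolmogorov–Sinai entropy of $(\phi,\nu)$ is
$$h=\sup_\xi\bar H(z)\in[0,\infty].$$
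It vanishes for equilibria, periodic orbits, quasi-periodic motion and mixtures of these.

**Theorem 1.** Under Assumption 1,
$$D^\infty_k\le\min\{h,\ kD^\infty_1\}\quad\text{for all }k,\qquad\text{and}\qquad\lim_{k\to\infty}D_k^\infty=h.$$
Consequently, $\lim_L\limsup_NE^L_N=0$ if $h=0$, whereas $\inf_{L<\infty}\liminf_NE^L_N>0$ if $h>0$.

No observability condition is needed. Each agent is a sample from the population, so chaos anywhere in the configuration affects what a single agent can predict.

### 3.1 Proof of Theorem 1

We first show that every finite partition satisfies
$$\bar H(z)+kH_*\ \le\ \bar H(x^{1:k},z)\ \le\ h+kH_*.\tag{4}$$
Given $\mathbf m$, the agents are independent Markov chains. Hence
$$H(x^{1:k}_{0:n}\mid z_{0:n})\ge H(x^{1:k}_{0:n}\mid\mathbf m)\ge nkH_*,$$
which gives the left inequality. For the right inequality, let $z'$ come from a refinement of $\xi$. By the chain rule,
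$$\bar H(x^{1:k},z)\le\bar H(x^{1:k},z')\le\bar H(z')+kH(x_1\mid x_0,z'_0).$$
The first term is at most $h$. Along refinements increasing to the Borel $\sigma$-field, the second tends to $kH_*$. This proves (4).

We also have $0\le\bar H(x^{1:k},z)-\bar H(x^{1:k})\le H(z_0\mid x_0^{1:k})$. Together with (3) and (4), this gives
$$\bar H(z)-H(z_0\mid x_0^{1:k})\ \le\ D^\infty_k\ \le\ h.$$
By the law of large numbers, $(x^j_0)_{j\ge1}$ determines $m_0$. Thus $H(z_0\mid x_0^{1:k})\to0$, and taking the supremum over $\xi$ yields $D^\infty_k\to h$.

Finally, $\bar H(x^{1:k})\le k\bar H(x)$ gives $D^\infty_k\le kD^\infty_1$. So $D^\infty_1=0$ exactly when $h=0$. The statements about $E^L_N$ follow from Lemmas 1(a) and 2(b). ∎

### 3.2 Comparisons with Quantum Entanglement

The measure $D^L_{N,k}$ is modeled on the relative entropy of entanglement (Vedral et al. 1997). Quantum entropy production has long been linked to classical chaos (Zurek and Paz 1994). For unstable quadratic Hamiltonians, the entanglement entropy of suitable subsystems grows at the Kolmogorov–Sinai rate (Bianchi et al. 2018). Theorem 1 is a Markov counterpart, and memory is essential to it. Without memory, even a periodic population can be entangled, as Example 1 will show.

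## 4. Value Decomposition with Memory

Call a reward $r$ *chaotic* if some finite-valued function of the average reward $\langle r,m_t\rangle$ has positive entropy rate in the limit system.

**Theorem 2.** Suppose Assumption 1 holds.

(a) If $h=0$, then $\mathrm{Err}^{L_N}_N=o(N)$ for every $r$, every $\gamma$ and every sequence $L_N\to\infty$.

(b) If $h>0$, then every reward outside a proper linear subspace of $\mathbb R^{\mathcal X}$ is chaotic. For each chaotic reward and all but countably many $\gamma$,
$$c:=\inf_{0\le L\le\infty}e^L>0.$$
In particular, $\lim_N\mathrm{Err}^L_N/N\ge c$ for every finite $L$.

All agents in part (b) share one reward function. Their errors thus have a common component that averaging does not remove.

### 4.1 Proof of Sufficiency

For each finite $L$, monotonicity and Lemma 2(b) give $\limsup_ND^{L_N}_N\le D^L$. By Theorem 1, $D^L\downarrow0$. Lemma 1(a) and (b) now give part (a). ∎

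### 4.2 Proof of Necessity

We use the following classical result (Rokhlin and Sinai 1961; Walters 1982, Chapter 4). An invertible measure-preserving system on a standard probability space has a *Pinsker $\sigma$-field* $\Pi$ with two properties, both modulo null sets:

- A finite-valued variable is $\Pi$-measurable exactly when the process it generates has entropy rate zero.
- For any process $w$ generated by a finite-valued variable, the remote past $\bigcap_t\sigma(w_{\le-t})$ is contained in $\Pi$.

Apply this to the time shift of the limit system. A reward fails to be chaotic exactly when $\langle r,m_0\rangle$ is $\Pi$-measurable, so such rewards form a linear subspace. If it were the whole space, then $m_0$ would be $\Pi$-measurable and $h$ would be zero.

**Step 1: Local forecasts cannot all be right on average.**

**Lemma 3.** Suppose functions $g_t$ with $|g_t|\le B$ satisfy $\mathbb E[g_t(x_{\le0})\mid\mathbf m]=\langle r,m_t\rangle$ for every $t\ge0$. Then $r$ is not chaotic.

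*Proof.* Shift time by $t$. Given $\mathbf m$, the variables $g_t(x^j_{\le-t})$, $j\le k$, are independent with mean $\langle r,m_0\rangle$. Their average is therefore within $B/\sqrt k$ of $\langle r,m_0\rangle$ in $L^2$. Conditional expectation is the best $L^2$ predictor, so
$$\big\|\langle r,m_0\rangle-\mathbb E[\langle r,m_0\rangle\mid x^{1:k}_{\le-t}]\big\|_2\le B/\sqrt k\qquad\text{for all }t.$$
As $t\to\infty$, the reverse martingale converges to a variable measurable with respect to the remote past of $x^{1:k}$. That variable is $\Pi$-measurable. Letting $k\to\infty$ shows that $\langle r,m_0\rangle$ is $\Pi$-measurable too. ∎

**Step 2: From forecasts to discounted values.** Fix a chaotic $r$ and $L\le\infty$. The functions $g_t=\bar P_L^{\,t}r$ are bounded by $r_{\max}$. By Lemma 3, some $c^L_{t_0}$ in (2) is nonzero with positive probability. The power series
$$f_L(\gamma)=\sum_t\gamma^t\,\mathbb E\big[c^L_t\operatorname{sgn}(c^L_{t_0})\big]$$
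has bounded coefficients, and its $t_0$-th coefficient is positive. It therefore has at most countably many zeros in $(0,1)$. Moreover, $e^L\ge|f_L(\gamma)|$.

Discard the zeros of all the $f_L$, including $f_\infty$. For each remaining $\gamma$, every $e^L$ is positive and $e^L\to e^\infty>0$. Hence the infimum is positive. ∎

### 4.3 Unlimited Memory

Theorem 2(b) fixes $L$ before $N$ grows. The order of limits becomes irrelevant if the finite systems already produce entropy at the limiting rate.

**Proposition 1.** Suppose some finite partition whose cells have $\nu$-null boundaries satisfies $\liminf_N\bar H_N(z)\ge h$. Then
$$D^\infty_N\to D^\infty\qquad\text{and}\qquad\sup_{0\le L\le\infty}\big|\mathrm{Err}^L_N/N-e^L\big|\to0.$$

The proof is in Appendix C. We verify the hypothesis for an index policy in Section 5.3.

## 5. Applications to Index Policies

In an RMAB, agents move independently given their state-action pairs, according to a common kernel $P(s\mid x)$. Exactly $M=\alpha N$ agents are activated in each period, where $0<\alpha<1$. An index policy activates agents in the priority order $1,2,\ldots$ of their states, breaking ties uniformly. We take $\mu_N$ to be exchangeable.

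Put $\rho_s(m)=\sum_xm(x)P(s\mid x)$ and
$$\theta_s(m)=\min\Big\{1,\ \frac{(\alpha-\sum_{s'<s}\rho_{s'}(m))^+}{\rho_s(m)}\Big\},$$
with any value when $\rho_s(m)=0$. Then
$$K_m(x,(s,1))=P(s\mid x)\theta_s(m),\qquad K_m(x,(s,0))=P(s\mid x)(1-\theta_s(m)).\tag{5}$$

Assumption 1 always holds. The flow $m(x)K_m(x,(s,a))$ is continuous even where $\rho_s=0$, because it is at most $\rho_s$. The fraction of agents moving from $x$ to $s$ is within $O(N^{-1/2})$ of $m(x)P(s\mid x)$ in $L^2$. Given these fractions, the activated counts are hypergeometric, with variance at most $N$ and means given by the same continuous formula. Also, $m_1$ is a Lipschitz function of the realized state frequencies, so
$$\mathbb E\|m_1-\phi(m_0)\|_1^2=O(1/N).\tag{6}$$

### 5.1 Without Memory, an Equilibrium Is Necessary

**Proposition 2.** Consider an index policy with $P(1\mid x)>0$ for all $x$. If $\nu$ is a point mass, then $\mathrm{Err}^0_N=o(N)$. Otherwise, for every $\gamma$, we have $\mathrm{Err}^0_N=\Theta(N)$ for all rewards outside a proper subspace.

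*Proof.* If $\nu$ is a point mass, then $D^0=H(x_1\mid x_0)-H_*=0$, and Lemmas 1 and 2 apply.

For the converse, $e^0$ is a seminorm in $r$. Suppose it vanishes identically. Restrict $\mathcal X$ to the pairs of positive limiting probability, and put $G=(I-\gamma\bar P_0)^{-1}$. By (2), $\sum_t\gamma^tm_t=m_0G$ almost surely. Using this identity at times $0$ and $1$ gives $m_0G=m_0+\gamma m_1G$, so $m_1=m_0\bar P_0$.

Since $\theta_1\ge\alpha$, the column of $\bar P_0$ indexed by $(1,1)$ is positive. Thus $m_t=m_0\bar P_0^{\,t}$ converges to a deterministic limit. Every $m_t$ has law $\nu$, so $\nu$ is a point mass. ∎

### 5.2 Logarithmic Memory Suffices for Limit Cycles

**Theorem 3.** Consider an index policy with all $P(s\mid x)>0$. Suppose a finite set $\Lambda=\phi(\Lambda)$ satisfies $\mathbb E\,\mathrm{dist}(m_0,\Lambda)^2=O(1/N)$. Then there is $C$ such that, for all $L\ge C\log N$,
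$$E^L_N\le\frac C{\sqrt N},\qquad\mathrm{Err}^L_N\le\frac{4C\gamma r_{\max}\sqrt N}{(1-\gamma)^2}.$$

This extends the rate of Chen and Peng from a fixed point to finitely many periodic orbits. The agent identifies the orbit and its phase from its own activation record.

**Example 1 (An Oscillating Population).** Take three states and $\alpha=1/2$. Let $\sigma(s,a)=1$ if $s=3$ or $(s,a)=(2,1)$, and let $\sigma=-1$ otherwise. Set
$$P(\cdot\mid x)=\big(0.4+0.3\sigma(x),\ \ 0.2,\ \ 0.4-0.3\sigma(x)\big).$$
The hypothesis of Theorem 3 holds with $\Lambda$ an orbit of period two. For generic rewards, the error is therefore $\Theta(N)$ without memory and $O(\sqrt N)$ with logarithmic memory.

Appendix D proves the theorem and verifies the example.

### 5.3 An Index Policy That No Memory Disentangles

**Example 2 (A Chaotic Population).** Take six states, $N=2M$ and $\varepsilon\in(0,1/2)$. Write $\tilde1$ for "state 1 with probability $1-\varepsilon$, and state 2 otherwise." Define $\tilde2$ symmetrically. The next state is as follows.

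| State, in priority order | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Active | 5 | 3 | $\tilde1$ | $\tilde2$ | $\tilde1$ | $\tilde1$ |
| Idle | 6 | 4 | 3 | $\tilde1$ | $\tilde2$ | $\tilde1$ |

**Theorem 4.** The system of Example 2 is unichain for every even $N$. If $\varepsilon\ge1/4$, then $h=0$. If $\varepsilon<1/4$ is rational, then the law of $m_0$ converges and
$$h=\tfrac12\log(2-4\varepsilon)>0.$$
In the latter case, for $r(s,a)=\mathbf 1\{s=1\}$ and all but countably many $\gamma$,
$$\liminf_{N\to\infty}\ \inf_{0\le L\le\infty}E^L_N>0,\qquad\liminf_{N\to\infty}\ \inf_{0\le L\le\infty}\frac{\mathrm{Err}^L_N}N>0.$$

The agents here interact only through the budget, and the policy is a fixed priority list. The conclusion allows memory to grow arbitrarily with $N$.

#### 5.3.1 Proof Sketch of Theorem 4

Waiting in state 3 synchronizes the agents, after which they alternate together between $\{1,2\}$ and $\{3,\ldots,6\}$. Let $u$ be the fraction in state 1. The budget folds $u$ about $1/2$ in one period and doubles the result in the next. Up to noise of order $N^{-1/2}$, the two periods apply the tent map
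$$T(u)=\varepsilon+\lambda|u-\tfrac12|,\qquad\lambda=2-4\varepsilon.$$

This map also has invariant measures of zero entropy, so we must determine which measure the noise selects. We couple the system to a Gaussian perturbation of $T$ for $n\approx N^{1/4}$ rounds. Under the coupling, each left-right itinerary has probability $O(\sqrt N\lambda^{-n})$. This gives both the value of $h$ and the hypothesis of Proposition 1. The full proof is in Appendix E.

## 6. Conclusion

Local memory removes the Markov entanglement caused by predictable motion of the population. What remains is governed by the Kolmogorov–Sinai entropy, whose vanishing characterizes when locally learned values add up to the global value at leading order.

Our lower bounds concern values that each agent learns from its own rewards. They do not cover local networks trained jointly on the global return. We also leave open whether the exceptional discounts in Theorem 2 can be removed, and whether the hypothesis of Proposition 1 is needed.

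## References

Benaïm M, Le Boudec JY (2008) A class of mean field interaction models for computer and communication systems. *Performance Evaluation* 65.

Bianchi E, Hackl L, Yokomizo N (2018) Linear growth of the entanglement entropy and the Kolmogorov–Sinai rate. *J. High Energy Phys.* 2018(3).

Chen LHY, Goldstein L, Shao QM (2011) *Normal Approximation by Stein's Method*. Springer.

Chen S, Peng T (2025) Multi-agent Markov entanglement. arXiv:2506.02385.

Cowieson W, Young LS (2005) SRB measures as zero-noise limits. *Ergodic Theory Dynam. Systems* 25.

Furstenberg H (1967) Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* 1.

Gast N, Gaujal B, Yan C (2023) Exponential asymptotic optimality of Whittle index policy. *Queueing Systems* 104. Preprint arXiv:2012.09064.

Hofbauer F (1981) On intrinsic ergodicity of piecewise monotonic transformations with positive entropy II. *Israel J. Math.* 38.

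Hong Y, Xie Q, Chen Y, Wang W (2023) Restless bandits with average reward: Breaking the uniform global attractor assumption. *NeurIPS*.

Kara AD, Yüksel S (2023) Convergence of finite memory Q learning for POMDPs and near optimality of learned policies under filter stability. *Math. Oper. Res.* 48.

Lalley SP, Nobel AB (2006) Denoising deterministic time series. *Dyn. Partial Differ. Equ.* 3.

Matsumoto K, Sasa S (2026) Information-theoretic characterization of macroscopic chaos emerging from the chemical master equation. arXiv:2609.11340.

Raith P (2003) Continuity of the measure of maximal entropy for unimodal maps on the interval. *Qual. Theory Dyn. Syst.* 4.

Rokhlin VA, Sinai YG (1961) Construction and properties of invariant measurable partitions. *Dokl. Akad. Nauk SSSR* 141.

Schreiber T (2000) Measuring information transfer. *Phys. Rev. Lett.* 85.

Sunehag P, et al. (2018) Value-decomposition networks for cooperative multi-agent learning based on team reward. *AAMAS*.

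Sznitman AS (1991) Topics in propagation of chaos. *Lecture Notes in Math.* 1464.

Vedral V, Plenio MB, Rippin MA, Knight PL (1997) Quantifying entanglement. *Phys. Rev. Lett.* 78.

Walters P (1982) *An Introduction to Ergodic Theory*. Springer.

Weber RR, Weiss G (1990) On an index policy for restless bandits. *J. Appl. Probab.* 27.

Zurek WH, Paz JP (1994) Decoherence, chaos, and the second law. *Phys. Rev. Lett.* 72.

## Appendix A: Proof of Lemma 1

Write $p=p_1(\cdot\mid\mathbf x_0)$ and $\bar p=\mathbb E[p\mid y^1_0]$. By the Markov property, $\bar p$ is the law of $x_1$ given $y_0^1$. For any local kernel $R$, convexity gives $\mathbb E D_{\rm TV}(\bar p,R)\le\mathbb E D_{\rm TV}(p,R)$. Hence
$$E^L_N\le\mathbb E D_{\rm TV}(p,\bar p)\le2E^L_N.$$

(a) We have $D^L_N=\mathbb E D_{\rm KL}(p\|\bar p)=\mathbb E[H(\bar p)-H(p)]$. Apply Pinsker's inequality to the first expression and the modulus $\omega$ to the second, followed in each case by Jensen's inequality.

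(b) Let $\mathbf P$ be the kernel of the joint window chain. It is a contraction in the stationary $L^1$ norm. View $r$ and $Q^L$ as functions of agent 1's window. Then
$$(I-\gamma\mathbf P)^{-1}r-Q^L=\gamma(I-\gamma\mathbf P)^{-1}(\mathbf P-\bar P_L)Q^L.$$
The right side has norm at most $\frac\gamma{1-\gamma}\cdot\frac{r_{\max}}{1-\gamma}\,\mathbb E\|p-\bar p\|_1$, and $\mathbb E\|p-\bar p\|_1\le4E^L_N$. Sum over the agents.

(c) Compare the law of $x_{1:t}$ given $x_{\le0}$ with the law generated by $\bar P_L$ from $x_{-L:0}$. By the chain rule, their expected relative entropy is
$$t\,[H(x_1\mid x_{-L:0})-H(x_1\mid x_{\le0})]=t(D^L_N-D^\infty_N).$$
Pinsker's inequality bounds the $L^1$ distance between the two forecasts of $r(x_t)$ by $r_{\max}\sqrt{2t(D^L_N-D^\infty_N)}$. Sum with weights $\gamma^t$. ∎

## Appendix B: Proof of Lemma 2

(a) Fix $n$ and let $\mathcal F=(F_0,\ldots,F_{n-1})$. By symmetry, the probability of an array $\mathbf x_{0:n}$ depends only on its flows. Given $\mathcal F$, the array is therefore uniform among those with these flows. A single path has conditional law
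$$\Gamma_{\mathcal F}(x_{0:n})=m_0(x_0)\prod_{t<n}\frac{F_t(x_t,x_{t+1})}{m_t(x_t)},\tag{7}$$
and $k$ paths are drawn by the same rule without replacement. Since (7) is at most $\min_tm_t(x_t)$, it is continuous in $\mathcal F$ even where a denominator vanishes.

Fix $\eta>0$. With or without replacement, the probability that one of the $k$ paths visits a pair with $m_t(x)<\eta$ is $O(\eta)$. On other paths, replacement changes each factor by $O(1/(\eta N))$. Thus the conditional law of $k$ paths is $\Gamma_{\mathcal F}^{\otimes k}+o(1)$, uniformly in $\mathcal F$. By Assumption 1, $\mathcal F$ converges in law to $(F(\phi^t(m_0)))_{t<n}$ with $m_0\sim\nu$. This proves (a).

(b) Outside an event of probability $O(\eta)$, we have $m_0(x_0^j)\ge\eta$ for all $j\le k$. In that case, the law of $x_1^{1:k}$ given $(\mathbf x_0,F_0)$ is within
$$O\big(\eta^{-1}(\|F_0-F(m_0)\|_1+1/N)\big)$$
of $\bigotimes_jK_{m_0}(x_0^j,\cdot)$. Average over $F_0$, and let $N\to\infty$ and then $\eta\to0$. Uniform continuity of entropy gives
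$$H_N(x_1^{1:k}\mid\mathbf x_0)=k\,\mathbb E[H(F(m_0))-H(m_0)]+o(1)\to kH_*.$$
Together with (1) and (a), this proves (b).

(c) Assumption 1 gives $\mathbb E\|m_t-\phi^t(m_0)\|_1\to0$ for each $t$. Hence
$$Q_N(\mathbf x_0)/N-\sum_t\gamma^t\langle r,\phi^t(m_0)\rangle\to0\quad\text{in }L^1.$$

By (a), the rows of $\bar P_L$ converge at every window of positive limiting probability. These windows form a closed set for the limiting kernel, so $Q^L$ converges on them. The remaining windows have vanishing probability, and $Q^L$ is uniformly bounded. We may therefore replace $Q^L$ by its limit.

The argument in (a) with $k=2$ shows that $\frac1N\sum_iQ^L(y^i_0)$ has vanishing conditional variance given the flows. Its conditional mean is given by (7). Jointly with $m_0$, it therefore converges in law to $\mathbb E[Q^L(y^1_0)\mid\mathbf m]$. All these variables are bounded, so (c) follows. ∎

## Appendix C: Proof of Proposition 1

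The cells have null boundaries, so the block laws of $(x,z)$ converge. Both
$$\bar H(x)=\inf_n\tfrac1nH(x_{1:n})\qquad\text{and}\qquad\bar H(x,z)-\bar H(x)=\inf_n\tfrac1nH(z_{1:n}\mid x_{1:n})$$
are infima of continuous functions of block laws, the second by subadditivity. Both are therefore upper semicontinuous as $N\to\infty$.

Conditioning on the flows and using (7) gives
$$H_N(x_{0:n}\mid z_{0:n})\ge n\,\mathbb E[H(F_0)-H(m_0)].$$
The expectation tends to $H_*$. By the hypothesis and (4),
$$\liminf_N\bar H_N(x,z)\ge h+H_*\ge\bar H(x,z).$$
Subtracting the upper semicontinuous difference yields $\liminf_N\bar H_N(x)\ge\bar H(x)$. Hence $\bar H_N(x)\to\bar H(x)$. By (1) and Lemma 2(b), $D^\infty_N\to D^\infty$.

For $L_0\le L\le\infty$, Lemma 1(c) gives
$$|\mathrm{Err}^L_N-\mathrm{Err}^{L_0}_N|/N\le2C_\gamma r_{\max}\sqrt{D^{L_0}_N-D^\infty_N}\ \longrightarrow\ 2C_\gamma r_{\max}\sqrt{D^{L_0}-D^\infty}.$$
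The last expression also bounds $|e^L-e^{L_0}|$, and it vanishes as $L_0\to\infty$. Lemma 2(c) handles the finitely many $L\le L_0$. ∎

## Appendix D: Proof of Theorem 3 and Example 1

**Step 1: One-step prediction.** Every $\rho_s(m)$ is at least $\min P(s\mid x)>0$. Hence $\theta$, $K$ and $\phi$ are Lipschitz in $m$. If agent 1 moves to $s$, its activation probability is given by the formula for $\theta_s$ at the realized state frequencies. Conditionally on this move, those frequencies are within $O(N^{-1/2})$ of $\rho(m_t)$ in $L^2$. Thus
$$\|p_1(\cdot\mid\mathbf x_t)-K_{m_t}(x_t,\cdot)\|_1\le C/\sqrt N.\tag{8}$$
If $|\Lambda|=1$, this already proves the theorem, so assume $|\Lambda|>1$.

**Step 2: Points of $\Lambda$ have distinct signatures.** The map $\phi$ permutes $\Lambda$. Let $q$ be a common period, and call $(\theta_s(\phi^j\ell))_{s,\,0\le j<q}$ the *signature* of $\ell\in\Lambda$. By (5), the signature determines the matrix $K_\ell K_{\phi\ell}\cdots K_{\phi^{q-1}\ell}$. This matrix has a positive column, so $\ell$ is its unique stationary distribution. Distinct points therefore have signatures at sup-distance at least some $\delta>0$.

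**Step 3: Estimating the signature.** Let $\hat\theta_{s,j}$ be the average of
$$\mathbf 1\{x_{t+1}=(s,1)\}/P(s\mid x_t)$$
over $-L\le t<0$ with $t\equiv j\pmod q$. The summands are bounded. By (8), their means given $\mathbf x_{\le t}$ are $\theta_s(m_t)+O(N^{-1/2})$. By the Azuma–Hoeffding inequality, all these averages are within $\delta/8$ of their averaged conditional means, except with probability $Ce^{-cL}$.

Let $\ell_t\in\Lambda$ be nearest to $m_t$, and fix a small $\eta>0$. By the hypothesis, (6) and Chebyshev's inequality, with probability $1-O(L/N)$ we have
$$\|m_t-\ell_t\|_1\le\eta,\qquad\|m_{t+1}-\phi(m_t)\|_1\le\eta$$
throughout the window. For small $\eta$, this forces $\ell_{t+1}=\phi(\ell_t)$. On both events, $\hat\theta$ is within $\delta/3$ of the signature of $\ell_0$ for large $N$. The point $\hat\ell$ with the nearest signature then equals $\ell_0$.

Taking $R=K_{\hat\ell}(x_0,\cdot)$ in Definition 1 gives
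$$E^L_N\le C\big(N^{-1/2}+\mathbb E\,\mathrm{dist}(m_0,\Lambda)+e^{-cL}+L/N\big).$$
Choose $L$ to be a large multiple of $\log N$. Monotonicity in $L$ and Lemma 1(b) finish the proof. ∎

**Verification of Example 1.** Let $v=\langle\sigma,m\rangle$, and let $[w]_b$ denote $w$ clipped to $[-b,b]$. If the realized state frequencies are $\rho$ and $w=\rho_3-\rho_1$, the priority rule gives $v=w+[w]_{\rho_2}$. At the next step, $w$ has conditional mean $-0.6v$ and $\rho_2$ has conditional mean $0.2$. Hence
$$v_{t+1}=-g(v_t)+\eta_t,\qquad g(v)=0.6v+[0.6v]_{0.2},$$
where $\Pr(|\eta_t|>b\mid\mathbf x_t)\le Ce^{-cNb^2}$ by Hoeffding's inequality.

We first show that the chain stays away from $v=0$. We have $|g(v)|=1.2|v|$ for $|v|\le0.3$, and $|g(v)|\ge0.36$ otherwise. Thus $|v_{t+1}|\ge\min\{1.1|v_t|,0.3\}$, except with probability $C\exp(-cN\min\{|v_t|,0.3\}^2)$. Starting from $|v|\ge A/\sqrt N$ with $A$ large, these failure probabilities sum to at most $1/2$ over $O(\log N)$ steps.

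Since $|v|\ge|w|$, the Berry–Esseen theorem shows that $|v_1|\ge A/\sqrt N$ has probability bounded below, uniformly over initial states, for large $N$. So for a suitable $n=O(\log N)$, the event $|v_n|\ge0.3$ has probability at least $c$ from every state. From $|v_0|\ge0.3$, its probability is at least $1-Cne^{-cN}$. Stationarity now gives $\Pr(|v_0|<0.3)\le Cne^{-cN}$.

On $|v|\ge0.3$, we have $\big||g(v)|-\frac12\big|\le0.7\big||v|-\frac12\big|$. Using stationarity again,
$$\big\||v_0|-\tfrac12\big\|_2\le0.7\,\big\||v_0|-\tfrac12\big\|_2+O(N^{-1/2}).$$
Finally, $\phi(m)=\psi(v)$ for a Lipschitz map $\psi$, and $\phi$ exchanges the two distinct points $\psi(\pm\frac12)$. By (6), these points form the required set $\Lambda$. The invariant measure $\nu$ is uniform on them. ∎

## Appendix E: Proof of Theorem 4

Call $\{1,2\}$ the upper layer and $\{3,\ldots,6\}$ the lower layer. An agent changes layer in every period unless it is idle in state 3.

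**Step 1: The system is unichain.** Agents entering the upper layer can land in either state, so we may prescribe their landings along a path of positive probability.

First send all entrants to state 1. State 2 empties, and afterwards no new agent enters state 3. While state 3 is occupied, someone leaves it within two periods. Otherwise, the upper layer would hold at least $M$ agents in two consecutive periods. These two sets are disjoint and both omit an agent in state 3, contradicting $N=2M$. So state 3 empties too.

The agents now form two groups that swap layers. When the smaller group next enters the upper layer, send it to state 2. It is fully activated and moves to state 3, while the larger group enters state 1. The larger group then exhausts the budget, so the smaller group waits one period. All agents are now in the lower layer, and those in state 3 are active. Send everyone to state 1.

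One fixed global state-action pair is thus reachable from everywhere, so the recurrent class is unique.

**Step 2: The dynamics on the recurrent class.** Suppose all agents are in the upper layer, with $J$ in state 1. Put $d=|J-M|$. One period later, the counts (active, idle) are as follows.

| | State 3 | State 4 | State 5 | State 6 |
|---|---|---|---|---|
| $J\le M$ | $(d,0)$ | $(M-d,d)$ | $(0,M-d)$ | $(0,0)$ |
| $J\ge M$ | $(0,0)$ | $(M-d,0)$ | $(d,M-d)$ | $(0,d)$ |

In both cases, $2d$ agents move to $\tilde1$ and all others move to $\tilde2$. Let $u_j$ be the fraction in state 1 at the $j$-th visit to the upper layer. Given $u_{j-1}$, the count $Nu_j$ is a sum of $N$ independent indicators, with mean $NT(u_{j-1})$ and variance $N\varepsilon(1-\varepsilon)$.

In each layer, the configuration is a continuous injective function of $u$. In the lower layer, $u$ is the total mass of states 5 and 6. Hence $\nu$ gives mass $1/2$ to each of two curves, on which $\phi^2$ acts as $T$. It is determined by a $T$-invariant measure $\nu_T$ on $[0,1]$, and $h=\frac12h_{\nu_T}(T)$.

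A $\lambda$-Lipschitz interval map has topological entropy at most $\max\{0,\log\lambda\}$. By the variational principle,
$$h\le\tfrac12\max\{0,\log\lambda\}.\tag{9}$$
This settles the case $\varepsilon\ge1/4$. From now on, $\lambda\in(1,2)$ is rational.

**Step 3: Entropy of the finite system.** Let $z_t$ indicate that at least half of the agents are in state 1. We claim that
$$\liminf_N\bar H_N(z)\ge\tfrac12\log\lambda.\tag{10}$$
Put $n=\lfloor N^{1/4}\rfloor$ and $I=(\mathbf 1\{u_j\ge\frac12\})_{1\le j\le n}$. By the Markov property,
$$2n\bar H_N(z)=H_N(z_{1:2n}\mid z_{\le0})\ge H_N(z_{1:2n}\mid\mathbf x_0)\ge\min_uH(I\mid u_0=u).\tag{11}$$

Fix $u_0$ and extend $T$ to $\mathbb R$ by its formula. With independent standard normal variables $\zeta_j$, define
$$\tilde u_0=u_0,\qquad\tilde u_j=T(\tilde u_{j-1})+\sqrt{\varepsilon(1-\varepsilon)/N}\,\zeta_j.$$

We use the following normal approximation (Chen, Goldstein and Shao 2011, Chapter 7). A sum of independent indicators with variance $V$ is within total variation distance $C/\sqrt V$ of a normal variable with the same mean and variance, rounded to the nearest integer. The constant is absolute. Shifting the normal mean by $O(1)$ costs a further $O(1/\sqrt V)$.

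We can therefore couple the two chains step by step so that $Nu_j$ is the rounding of $N\tilde u_j$, with failure probability $O(N^{-1/2})$ per step. Also, $\Pr(|\tilde u_j-\frac12|\le1/N)=O(N^{-1/2})$. So there is an event $\mathcal G$ of probability $1-O(n/\sqrt N)$ on which the two itineraries agree and $\tilde u_n\in[-1,2]$.

Fix an itinerary $\iota$ and condition on $\zeta_2,\ldots,\zeta_n$. On the set of values of $\tilde u_1$ that produce $\iota$, the endpoint $\tilde u_n$ is an affine function of $\tilde u_1$ with slope $\pm\lambda^{n-1}$. The values that also give $\tilde u_n\in[-1,2]$ have Lebesgue measure at most $3\lambda^{1-n}$. The density of $\tilde u_1$ is at most $C\sqrt N$, so
$$\Pr(I=\iota,\ \mathcal G)\le C\sqrt N\lambda^{-n}.$$
It follows that, uniformly in $u_0$,
$$H(I)\ge\Pr(\mathcal G)\,H(I\mid\mathcal G)\ge\Pr(\mathcal G)\log\frac{\Pr(\mathcal G)\lambda^n}{C\sqrt N}=(1-o(1))\,n\log\lambda.$$
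With (11), this proves (10).

**Step 4: Passing to the limit.** We check that the partition defining $z$ has $\nu$-null boundary, which amounts to $\nu_T(\{\frac12\})=0$. By Poincaré recurrence, an atom of an invariant probability measure is a periodic point.

In the coordinate $w=(4/\lambda)(\frac12-u)$, the map $T$ becomes $w\mapsto1-\lambda|w|$. The $p$-th iterate of $0$ has the form $1\pm\lambda\pm\cdots\pm\lambda^{p-1}$. By the rational root theorem, this is nonzero for rational $\lambda\in(1,2)$. So $\frac12$ is not periodic, and the boundary is null.

The block laws of $z$ therefore converge. Upper semicontinuity of the entropy rate and (10) give $h\ge\bar H(z)\ge\frac12\log\lambda$. By (9), equality holds.

Thus $\nu_T$ is a measure of maximal entropy for $T$. A continuous unimodal interval map with positive topological entropy has exactly one such measure (Hofbauer 1981; see also Raith 2003). All subsequential limits coincide, so the law of $m_0$ converges.

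**Step 5: Entanglement and decomposition error.** By (10), Proposition 1 applies. With Theorem 1, it gives $D^\infty_N\to D^\infty>0$. Lemma 1(a) and monotonicity then bound $E^L_N$ away from zero, uniformly in $L\le\infty$.

For $r=\mathbf 1\{s=1\}$, the variable $z_t$ is a function of $\langle r,m_t\rangle$ and has positive entropy rate. So $r$ is chaotic. Theorem 2(b) and the uniform convergence in Proposition 1 give the bound on $\mathrm{Err}^L_N$. ∎
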